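\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Sum-of-squares optimality conditions for stochastic control\\ with dissipative polynomial drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the finite horizon control of a stochastic differential equation on $\R^n$ with deterministic, time-independent polynomial data and a compact basic semialgebraic control set. The noise may be degenerate and controlled, and no convexity is assumed. Suppose that the drift has degree $2m+1$ in the state, with leading term pointing strictly inward, and that the diffusion has degree at most $\nu\le m$. We prove that the sum-of-squares relaxations of the Bellman inequality converge to the optimal value, which gives a necessary and sufficient condition of optimality. If the control set is a ball or is finite, the error at order $k$ is at most $k^{-\gamma+o(1)}$, where $\gamma=1-\frac1{2(m+1-\nu)}$. If in addition $\nu=0$, the error is at most $k^{-2\gamma+o(1)}$ for almost every horizon and initial state, and this exponent is optimal for every $m$. For a linear equation with multiplicative noise, convergence can fail.
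\end{abstract}

\section{Introduction}
Necessary conditions for stochastic optimal control have been well understood since the work of Peng \cite{Peng}, see also \cite{YZ}. Orrieri \cite{Orr} extended them to dissipative drifts of polynomial growth, the model being a polynomial of odd degree with negative leading term. It is less clear how to recognise an optimal control of such an equation. The sufficient condition of \cite{YZ} and \cite[Section 6.2]{Orr} requires a Hamiltonian which is concave in the state and the control. For the drift $-x^3+u$, with additive noise and quadratic costs, the Hamiltonian is a cubic in $x$ whenever the adjoint process is not zero, so this condition fails.

A substitute which needs no concavity is to bound the cost from below by smooth subsolutions of the Bellman equation, as in Fleming and Vermes \cite{FV}. For polynomial data one can look for polynomial subsolutions and certify the inequalities by sums of squares. The best bound of a given degree is then the value of a semidefinite program. Lasserre, Henrion, Prieur and Tr\'elat \cite{LHPT} proved convergence of this hierarchy for deterministic problems on compact sets. In the compact setting, a rate $1/\log\log k$ was obtained in \cite{KHJ}, and algebraic rates in \cite{STL}. Such relaxations are applied to controlled diffusions in \cite{LGS,HER}. However, a diffusion does not usually stay in a compact set, and on $\R^n$ one loses both uniform polynomial approximation and Putinar's representation theorem. For uncontrolled processes, convergence can be derived from moment determinacy \cite{LPZ}. Recent related works treat a weighted hierarchy for Markov decision processes \cite{POMDP}, a rational hierarchy for large deviations \cite{Rat}, and upper bounds in static optimization on $\R^n$ \cite{GKK}. We know of no rate of convergence for controlled diffusions on the whole space.

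Here we show that the dissipation can replace compactness, and that its strength governs the rate. Consider
\begin{equation}\label{SDE}
dx(t)=b(x(t),u(t))\,dt+\sigma(x(t),u(t))\,dW(t),\qquad x(0)=x_0,
\end{equation}
with the cost
\begin{equation}\label{COST}
J(u(\cdot))=\E\Big[\int_0^T f(x(t),u(t))\,dt+h(x(T))\Big],
\end{equation}
where $b,\sigma,f,h$ are deterministic polynomials. For this discussion let the control set be a ball or a finite set. Suppose that $b$ has degree $2m+1$ in $x$ with leading term pointing strictly inward, and that $\sigma$ has degree at most $\nu\le m$ in $x$. Put
\begin{equation}\label{exponents}
\beta=2(m+1-\nu),\qquad \gamma=1-1/\beta .
\end{equation}
We prove that the relaxation of order $k$ is within $k^{-\gamma+o(1)}$ of the optimal value. When $\nu=0$ the exponent doubles for almost every $(T,x_0)$, and the doubled exponent cannot be improved. For cubic drifts with additive noise, for instance, the sharp exponent is $3/2$. We assume neither ellipticity, nor smoothness of the value function, nor existence of an optimal control. The restriction $\nu\le m$ cannot be dropped: convergence fails for a geometric Brownian motion, and it is restored by adding $-x^3$ to the drift. Thus, for this question, the superlinear drifts of \cite{Orr} behave better than Lipschitz ones.

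The proof uses several known ideas. Smooth subsolutions come from Krylov's method of shaking the coefficients \cite{Kry}. Integration against squared polynomials is the kernel method of \cite{FF,Slot}, and polynomial approximations of Gaussian profiles are also used in \cite{GKK}. Errors are absorbed by a perturbation of high degree, as in \cite{LN}. The scales $k^{1/\beta}$ and $k^{-\gamma}$ are those of approximation with the weight $e^{-\abs x^\beta}$, see \cite{Lub}. The main new step is to write the Bellman residual as a Gaussian mixture of explicitly certified polynomials. In the additive case we let the width of the Gaussian decrease in time. Semiconcavity then produces a positive term which dominates, as a sum of squares, a commutator of DiPerna--Lions type \cite{DL}.

Section 2 contains the hypotheses and the a priori estimates, and Section 3 the results. The passage from Gaussian mixtures to sums of squares is carried out in Section 4, and the general theorem is proved in Section 5. Section 6 gives the upper and lower bounds for additive noise, and Section 7 the counterexample.

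\section{Notations and Preliminaries}
Let $W$ be a $d$-dimensional Brownian motion with its augmented natural filtration. Admissible controls are the progressive processes with values in a nonempty set
\[
U=\{u\in\R^\ell:\ g_1(u)\ge0,\dots,g_L(u)\ge0\},
\]
where the $g_i$ are polynomials. We denote by $V(T,x_0)$, or simply $V$, the infimum of \eqref{COST}. We put
\[
a=\sigma\sigma^T,\qquad w(x)=1+\abs x^2,\qquad
\A v=\partial_tv+\ip{b,D_xv}+\tfrac12\Tr(aD_x^2v).
\]
For a polynomial $F$, we write $\norm F$ for the sum of the absolute values of its coefficients. This norm is submultiplicative.

Set $g_0(t)=t(T-t)$. Let $Q_k$ be the cone of polynomials in $(t,x,u)$ of the form $S+\sum_{i=0}^LS_ig_i$, where $S$ and the $S_i$ are sums of squares and every summand has degree at most $k$. Let $Q=\bigcup_kQ_k$, and write $F\preceq G$ if $G-F\in Q$. This order is preserved by multiplication by a sum of squares.

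A \emph{certificate of order $k$} is a polynomial $v(t,x)$ of degree at most $k$ such that
\[
\A v+f\in Q_k,\qquad h-v(T,\cdot)\in Q_k .
\]
Fixing $(t,u)\in[0,T]\times U$ shows that the second condition just means that $h-v(T,\cdot)$ is a sum of squares of degree at most $k$. The relaxation of order $k$ is the semidefinite program
\[
V_k=\sup\{v(0,x_0):\ v\text{ is a certificate of order }k\}.
\]
The sequence $V_k$ is nondecreasing.

\medskip\noindent\textsc{Hypotheses}
\begin{itemize}
\item[(H1)] The maps $b,\sigma,f$ are polynomials in $(x,u)$ and $h$ is a polynomial in $x$. Moreover $g_1(u)=R_U^2-\abs u^2$ for some $R_U>0$.
\item[(H2)] There are integers $m\ge\nu\ge0$, $N_0\ge0$ and constants $c,C>0$ such that $\sigma$ has degree at most $\nu$ in $x$ and
\begin{equation}\label{coercive}
w^{N_0}\big(C-c\,w^{m+1}-\ip{b(x,u),x}\big)\in Q .
\end{equation}
\item[(H3)] Either $b$ has degree at most $2m+1$ in $x$, or $\nu\le1$ and, for some $\alpha\in\R$,
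\[
\ip{b(x,u)-b(x',u),x-x'}\le\alpha\abs{x-x'}^2,\qquad x,x'\in\R^n,\ u\in U .
\]
\end{itemize}
The exponents $\beta$ and $\gamma$ are given by \eqref{exponents}. Note that $\gamma\ge1/2$.

We shall use Putinar's theorem \cite{Put}: if the set of polynomials $S+\sum S_iq_i$, with $S,S_i$ sums of squares, contains $C-\abs z^2$ for some $C$, then it contains every polynomial which is strictly positive on $\{z: q_i(z)\ge0\text{ for all }i\}$.

\medskip\noindent\textsc{Remarks}
\begin{enumerate}
\item If $U$ is compact, the constraint $g_1$ can always be added to its description.
\item The control set enters the estimates through one sequence. Let $D_0$ bound the degrees of $b,a,f$ in $u$, and put
\[
\omega_k=\inf\{\omega>0:\ g+\omega\norm g\in Q_k\text{ for all }g\in\R[u]\text{ with }\deg g\le D_0,\ g\ge0\text{ on }U\}.
\]
We always have $\omega_k\downarrow0$. Indeed, the polynomials $g$ in question with $\norm g=1$ form a compact set. One applies Putinar's theorem to a finite net in this set, and Lemma \ref{l.algebra}(a) below to the differences.
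\item If $U$ is the ball $\{g_1\ge0\}$, then $\omega_k=O(k^{-2})$. This follows from the theorem of Slot \cite{Slot}, by which $g-\min_Ug+Ck^{-2}(\max_Ug-\min_Ug)\in Q_k$ for $k\ge C$, with $C=C(\ell,D_0)$. If $U$ is finite, we always include among the $g_i$ a set of generators of its vanishing ideal, with both signs. Then $\omega_k=0$ for large $k$, by interpolation of $\sqrt g$.
\end{enumerate}

For the drifts of main interest the algebraic condition \eqref{coercive} is automatic. The argument is that of \cite{PV}.

\begin{lemma}\label{l.leading}
Assume (H1). Suppose that $b$ has degree $2m+1$ in $x$, and that its leading homogeneous part $b_*$ satisfies $\ip{b_*(x,u),x}<0$ for all $x\ne0$, $u\in U$. Then \eqref{coercive} holds.
\end{lemma}

\begin{proof}
Put $q=C-cw^{m+1}-\ip{b,x}$. If we choose $c$ small and then $C$ large, the homogenization $\hat q(y_0,y,u)=y_0^{2m+2}q(y/y_0,u)$ is strictly positive for $y_0^2+\abs y^2=1$ and $u\in U$. By Putinar's theorem, $\hat q=S+\sum_{i\ge1}S_ig_i$ modulo $1-y_0^2-\abs y^2$. Substitute $(y_0,y)=\pm(1,x)/\sqrt w$ and average over the two signs. The left side becomes $q/w^{m+1}$. Each square becomes $(P_1^2+wP_2^2)/w^{N_0}$, with polynomials $P_1,P_2$ and a common $N_0$. Multiplying by $w^{N_0+m+1}$ we get $w^{N_0}q\in Q$.
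\end{proof}

Constants $C$ and weights $\Pi(x)=Cw(x)^{j}$, $j\in\mathbb N$, may change from line to line. They never depend on $k$, on the control, or on the parameter $\varepsilon$ which we now introduce.

For $\varepsilon\in[0,1]$, the \emph{shaken problem} has controls $(u,e)$ with values in $U\times\{\abs e\le2\varepsilon\}$. Its coefficients are $b,\sigma,f$ evaluated at $(x+e,u)$, and it has no terminal cost. Let $V^\varepsilon(\tau,x)$ be its value for the horizon $\tau$ and the initial state $x$.

\begin{prop}\label{p.apriori}
Assume (H1)--(H3). The shaken equation has a unique global solution, and each of its moments on $[0,T+1]$ is bounded by some $\Pi(x)$. For $\tau,\tau'\in[0,T+1]$ and $\abs z\le1$,
\begin{align*}
\abs{V^\varepsilon(\tau,x)-V^0(\tau,x)}&\le\varepsilon\,\Pi(x),\\
\abs{V^\varepsilon(\tau',x+z)-V^\varepsilon(\tau,x)}&\le(\abs{\tau-\tau'}+\abs z)\,\Pi(x),\\
V^\varepsilon(\tau,x+z)+V^\varepsilon(\tau,x-z)-2V^\varepsilon(\tau,x)&\le\abs z^2\,\Pi(x).
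\end{align*}
Moreover $V^0$ is locally semiconcave on $(0,\infty)\times\R^n$.
\end{prop}

\begin{proof}
Let $\mu=m$ in the first case of (H3) and $\mu=0$ in the second. Uniformly in $u\in U$ and $\abs e\le2$, the shaken coefficients and their generator $\A^e$ satisfy
\[
\ip{D_xb\,y,y}\le Cw^\mu\abs y^2,\qquad \abs{D_x\sigma}^2\le Cw^\mu,\qquad
\A^ew^j\le(C_j-c_1jw^\mu)w^j\quad(j\ge1),
\]
with $c_1>0$. In the first case this follows from \eqref{coercive}, from $\nu\le m$, and from the fact that $b(x+e,u)-b(x,u)$ has degree at most $2m$. In the second it follows from dissipativity and the linear growth of $\sigma$.

Hence a local solution $X$ does not explode, and $w(X_t)^j\exp\int_0^t(c_1jw(X_s)^\mu-C_j)ds$ is a supermartingale. Thus for every $p$ and $t\le T+1$,
\begin{equation}\label{moments}
\E\,w(X_t)^p+\E\exp\Big(p\int_0^tw(X_s)^\mu ds\Big)\le\Pi(x).
\end{equation}

Let $\Gamma$ be the sum of $w^\mu$ along at most three trajectories starting within distance $1$ of $x$. Suppose that
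\[
dY=(AY+\phi^0)dt+\sum_{i=1}^d(B^iY+\phi^i)dW^i,\qquad \ip{Ay,y}\le C\Gamma\abs y^2,\quad\abs{B^i}^2\le C\Gamma,
\]
with $Y_0$ deterministic. Apply It\^o's formula and Young's inequality to $\abs{Y_t}^{2p}\exp(-C_p\int_0^t\Gamma)$, with $C_p$ large. The Cauchy--Schwarz inequality and \eqref{moments} then give
\begin{equation}\label{linear}
\sup_t\abs{Y_t}_{L^p(\Omega)}\le\Pi(x)\Big(\abs{Y_0}+\sum_{i=0}^d\sup_t\abs{\phi^i_t}_{L^{2p}(\Omega)}\Big).
\end{equation}

We use \eqref{linear} three times, keeping $u(\cdot)$ fixed. Removing the shake gives forcing terms of size $\varepsilon\Pi(x)$ in every $L^p$. If $X^\pm$ start from $x\pm z$ and have the same shake as $X$, then $X^\pm-X$ has no forcing, so its size is $\abs z\Pi(x)$. Finally $X^++X^--2X$ starts from $0$, and by Taylor's formula its forcing is quadratic in $X^\pm-X$, so its size is $\abs z^2\Pi(x)$. Since $f$ is a polynomial, the same bounds hold for the costs. Changing the horizon changes a cost by at most $\abs{\tau-\tau'}\Pi(x)$. The three inequalities follow on taking infima.

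By Brownian scaling, $V^0(\tau,x)$ is the value on $[0,1]$ of the problem with data $\tau b,\sqrt\tau\sigma,\tau f$. These are smooth in $\tau>0$. The same estimates for first and second differences, now taken in $(\tau,x)$, prove the last assertion.
\end{proof}

Since all moments are finite, It\^o's formula gives, for every control and every certificate,
\begin{equation}\label{defect}
J(u(\cdot))-v(0,x_0)=\E\Big[\int_0^T(\A v+f)(t,x(t),u(t))\,dt+h(x(T))-v(T,x(T))\Big]=:\Delta(u,v).
\end{equation}
Both terms of $\Delta$ are nonnegative, so $V_k\le V$.

Replacing $(f,h,v)$ by $(f+\A h,0,v-h)$ subtracts $h(x_0)$ from $V$, and also from $V_k$ if $k\ge\deg h$. \emph{In the proofs we therefore assume $h=0$}, so that $V=V^0$. In particular $V$ is locally semiconcave for every $h$. By Alexandrov's theorem it has a second order Taylor expansion at almost every $(T,x_0)$.

\section{Statement of the Theorems}

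\begin{thm}\label{t.main}
Assume (H1)--(H3). For every $T>0$, $x_0\in\R^n$ and $\eta>0$ there is a constant $C$ such that
\[
0\le V-V_k\le C\big(k^{-\gamma+\eta}+\omega_{\lfloor k/C\rfloor}^{1/2}\big),\qquad k\ge C .
\]
In particular $V_k\to V$, and an admissible control $\bar u$ is optimal if and only if there are certificates $v_k$ with $\Delta(\bar u,v_k)\to0$.
\end{thm}

To compare this condition with the maximum principle, put $p=-D_xv_k$, $P=-D_x^2v_k$ and $q=P\sigma$ along the pair $(\bar x,\bar u)$. The function $\mathcal H$ of \cite{Orr,YZ} formed with these processes satisfies $\A v_k+f=\partial_tv_k-\mathcal H$. So $\Delta(\bar u,v_k)$ bounds the expected integral of $\max_u\mathcal H-\mathcal H(\bar u)$.

In the next result $\sigma$ does not depend on $x$. It may still be degenerate and depend on the control.

\begin{thm}\label{t.additive}
Assume (H1) and (H2) with $\nu=0$. Suppose that $b$ has degree at most $2m+1$ in $x$ and that $\omega_k=O(k^{-2})$. Let $(T,x_0)$ be a point at which $V$ has a second order Taylor expansion, as is the case almost everywhere. Then for every $\eta>0$ there is $C$ such that
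\[
0\le V-V_k\le C\,k^{-\frac{2m+1}{m+1}+\eta},\qquad k\ge C .
\]
\end{thm}

\begin{thm}\label{t.lower}
Let $n=d=1$, $U=[-1,1]$, $h=0$ and $T>0$.
\begin{itemize}
\item[(i)] Let $m\ge0$, $b=-x^{2m+1}$, $\sigma=1$ and $f=ux$. For every $x_0$ there is $c>0$ such that $V-V_k\ge c\,k^{-\frac{2m+1}{m+1}}$ for all large $k$.
\item[(ii)] Let $b=-x$, $\sigma=x$ and $x_0=1$. There is $\kappa>0$ such that, for $f=u(x-\kappa)$, we have $\sup_kV_k<V$.
\end{itemize}
\end{thm}

By (i), the exponent in Theorem \ref{t.additive} is optimal. The problem in (ii) satisfies all our hypotheses with $m=0$, $\nu=1$, except for the inequality $\nu\le m$. We do not know whether the exponent in Theorem \ref{t.main} is optimal.

\begin{ex}
Let $U$ be a ball or a finite set and let
\[
b_i(x,u)=-c_i(u)x_i^{2m+1}+\tilde b_i(x,u),\qquad 1\le i\le n,
\]
where the polynomials $c_i$ are positive on $U$ and the $\tilde b_i$ are arbitrary polynomials of degree at most $2m$ in $x$. Lemma \ref{l.leading} applies. If $m\ge1$ and $\sigma$ is affine in $x$, Theorem \ref{t.main} gives the exponent $1-\frac1{2m}$. If $\sigma=\sigma(u)$, Theorem \ref{t.additive} gives $2-\frac1{m+1}$ almost everywhere.

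The second case of (H3) allows degenerate leading terms. For example, Theorem \ref{t.main} covers the FitzHugh--Nagumo drift $b=(x_1-x_1^3-x_2+u,\ x_1-x_2)$ with any polynomial $\sigma(u)$, taking $m=\nu=0$.
\end{ex}

\section{Gaussian Mixture Technique}
Throughout this section we assume (H1)--(H3) and $h=0$. When we say that a relation $F\preceq G$ has degree $k$, we mean that $G-F\in Q_k$. We start with some algebra.

\begin{lemma}\label{l.algebra}
In (a) and (c) the degree in $u$ is bounded by a fixed number, on which $C$ may depend.
\begin{itemize}
\item[(a)] If $F(x,u)$ has degree at most $2j$ in $x$, then $\pm F\preceq C\norm Fw^j$, in degree $2j+C$.
\item[(b)] If a univariate polynomial $P$ is nonnegative on $[1,\infty)$, then $P(w)$ is a sum of squares.
\item[(c)] Suppose that $F(t,x,u)$ has degree at most $j$ in $(t,x)$, where $j\ge1$, and that $\abs F\le\kappa$ on
\[
\mathcal B_R=[0,T]\times[-R,R]^n\times[-1,1]^\ell .
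\]
Then $\pm F\preceq Cj^{n+1}\kappa\,\big(1+(4w/R^2)^j\big)$, in degree $Cj$, with $C$ independent of $j$ and $R$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Write a monomial as $P_1P_2P_3$, where $P_1,P_2$ are monomials in $x$ of degree at most $j$ and $P_3$ is a monomial in $u$. From $u_i^2\preceq R_U^2$ we get $P_3^2\preceq C$. Hence $\pm2P_1P_2P_3\preceq P_1^2+CP_2^2$. The multinomial expansion of $w^j$ shows that $P_1^2,P_2^2\preceq w^j$.

(b) We have $P(y)=S(y)+(y-1)S'(y)$ with univariate sums of squares $S,S'$, and $w-1=\abs x^2$.

(c) Let $\mathsf T_i$ be the Chebyshev polynomials. Expand $F$ in the products $P_1P_2P_3$, where
\[
P_1=\mathsf T_{i_0}(2t/T-1),\qquad P_2=\prod_{l=1}^n\mathsf T_{i_l}(x_l/R),\qquad i_0+\dots+i_n\le j,
\]
and $P_3$ is a monomial in $u$. There are at most $Cj^{n+1}$ terms, with coefficients bounded by $C\kappa$. Since $1-\mathsf T_i(y)^2$ is $1-y^2$ times a square, we have $P_1^2\preceq1$. So $\pm2P_1P_2P_3\preceq1+CP_2^2$.

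The univariate polynomial $1+(2y)^{2i}-\mathsf T_i(y)^2$ is nonnegative on $\R$, hence a sum of squares. Replacing one factor at a time and then using (b), we find
\[
P_2^2\preceq\prod_{l=1}^n\big(1+(4w/R^2)^{i_l}\big)\preceq2^n\big(1+(4w/R^2)^j\big).\qedhere
\]
\end{proof}

The next lemma is the algebraic form of a tail bound of order $e^{-c\abs x^\beta}$.

\begin{lemma}\label{l.lyapunov}
There are $j_0\geq 2$ and $C_0\ge1$ such that, with $M_j=(C_0j^{2/\beta})^j$,
\[
\A w^j+w^j\preceq M_j\qquad\text{in degree }Cj,\qquad j\ge j_0 .
\]
\end{lemma}

\begin{proof}
We have
\[
\A w^j=2jw^{j-1}\ip{b,x}+jw^{j-1}\Tr a+2j(j-1)w^{j-2}\ip{ax,x}.
\]
By Lemma \ref{l.algebra}(a), $\Tr a\preceq Cw^\nu$ and $\ip{ax,x}\preceq Cw^{\nu+1}$. If $j\ge N_0+2$ and $cj\ge1$, then \eqref{coercive} gives
\[
\A w^j+w^j\preceq P(w),\qquad P(y)=Cj^2y^{j-1+\nu}-cjy^{j+m}.
\]
We have $P(y)\le0$ when $y^{\beta/2}\ge Cj/c$. For the other $y\ge1$,
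\[
P(y)\le Cj^2(Cj/c)^{2(j-1+\nu)/\beta}\le M_j
\]
if $C_0$ is large. Lemma \ref{l.algebra}(b) concludes the proof.
\end{proof}

For a finite sum $\lambda=\sum_{j\ge j_0}\kappa_jw^j$ with $\kappa_j\ge0$, we define its \emph{price}
\[
\mathfrak p(\lambda)=\sum_j\kappa_j\big(w(x_0)^j+TM_j\big).
\]
Suppose that a polynomial $v_0(t,x)$ satisfies $\A v_0+f+\lambda\succeq0$ and $-v_0(T,\cdot)+\lambda\succeq0$. By Lemma \ref{l.lyapunov},
\begin{equation}\label{repair}
v=v_0-\sum_j\kappa_j\big(w^j+(T-t)M_j\big)
\end{equation}
is a certificate, and $v(0,x_0)=v_0(0,x_0)-\mathfrak p(\lambda)$.

Next we construct approximate subsolutions. They are continued beyond $T$ in such a way that averaging in time causes only a second order error in the terminal condition.

\begin{lemma}\label{l.sub}
For every $\varepsilon\in(0,1]$ there is a locally Lipschitz function $\psi(s,y)$ on $[-1,T+1]\times\R^n$, smooth in $y$, with the following properties.
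\begin{itemize}
\item[(i)] $\abs\psi+\abs{\partial_s\psi}+\abs{D\psi}+\varepsilon\abs{D^2\psi}\le\Pi(y)$ a.e., and $D^2\psi\le\Pi(y)\,\mathrm{Id}$.
\item[(ii)] $\abs{\psi(s,y)-V(T-s,y)}\le\varepsilon\Pi(y)$ for $s\le T$, and
\[
\psi(T-\tau,y)+\psi(T+\tau,y)\le(\varepsilon+\tau^2)\Pi(y),\qquad0\le\tau\le1 .
\]
\item[(iii)] For almost every $(s,y)$, the polynomial
\begin{equation}\label{G}
G_{s,y}(x,u)=\partial_s\psi(s,y)+\ip{b(x,u),D\psi(s,y)}+\tfrac12\Tr\big(a(x,u)D^2\psi(s,y)\big)+f(x,u)
\end{equation}
is at least $-(\varepsilon+(s-T)_+^2)\Pi(y)$ whenever $\abs{x-y}\le\varepsilon$ and $u\in U$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\zeta_\varepsilon$ be a standard mollifier supported in the ball of radius $\varepsilon$. For $s\le T$ put $\psi(s,\cdot)=\zeta_\varepsilon*V^\varepsilon(T-s,\cdot)$. In this range, (i) and the first part of (ii) follow from Proposition \ref{p.apriori}.

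Fix $s<T$, $u\in U$ and $\abs{x-y}\le\varepsilon$. Let $X$ solve \eqref{SDE} from $x$ with the constant control $u$. For $\abs z\le\varepsilon$, the process $X-x+y-z$ is the shaken trajectory from $y-z$ with the constant shake $x-y+z$. Write the dynamic programming inequality for this control on $[0,\tau]$, and integrate it against $\zeta_\varepsilon(z)$. We get
\[
\psi(s,y)\le\E\Big[\int_0^\tau f(X_t,u)\,dt+\psi(s+\tau,X_\tau-x+y)\Big].
\]
Apply It\^o's formula to $\psi(s+\tau,\cdot)$, divide by $\tau$ and let $\tau\downarrow0$. This gives $G_{s,y}(x,u)\ge0$ wherever $\partial_s\psi(s,y)$ exists.

To continue $\psi$, let $\chi(y)=\min_{u\in U}f(y,u)$ and $\chi_\tau=\zeta_\tau*\chi$. The function $\chi$ is locally Lipschitz and semiconcave, with constants $\Pi$. Hence
\[
\abs{\chi_\tau-\chi}\le\tau\Pi,\qquad\abs{\partial_\tau\chi_\tau}+\abs{D\chi_\tau}+\tau\abs{D^2\chi_\tau}\le\Pi,\qquad D^2\chi_\tau\le\Pi\,\mathrm{Id}.
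\]
For $0<\tau\le1$ put $\psi(T+\tau,y)=-\tau\chi_\tau(y)+\tau^2\Pi_1(y)$, with a weight $\Pi_1$ to be chosen. The two definitions agree at $s=T$, and (i) holds. Since $a\ge0$, for $\abs{x-y}\le\varepsilon$ and $u\in U$ we have
\[
G_{T+\tau,y}(x,u)\ge f(x,u)-\chi(y)+2\tau\Pi_1(y)-\tau\Pi_2(y)-\tau^2\Pi(y),
\]
where the weight $\Pi_2$ does not depend on $\Pi_1$. Take $\Pi_1=\Pi_2$. As $f(x,u)-\chi(y)\ge-\varepsilon\Pi(y)$, we obtain (iii).

Finally, a constant control minimizing $f(y,\cdot)$ gives $V(\tau,y)\le\tau\chi(y)+\tau^2\Pi(y)$, by It\^o's formula. Since $\psi(T+\tau,y)\le-\tau\chi(y)+\tau^2\Pi(y)$, the second part of (ii) follows.
\end{proof}

We now fix the scales. Let $\eta\in(0,1/4)$, on which constants may depend. For large $k$ set
\begin{equation}\label{scales}
j_1=(2n+4)k,\quad R=2C_0^{1/2}j_1^{1/\beta},\quad r_0=Rk^{\eta-1},\quad
\delta=k^\eta r_0+\omega_k^{1/2},\quad I=[-\delta,T+\delta].
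\end{equation}
Then $(4/R^2)^{j_1}M_{j_1}=1$, $\delta^2>\omega_k$ and $1/k\le\delta\le\min(1,T)$. Moreover $\delta\le Ck^{-\gamma+2\eta}+\omega_k^{1/2}$.

A quantity is \emph{negligible} if it is $O(\exp(-k^c))$ for some $c>0$. We write $F\approx F'$ if $F-F'$ is negligible uniformly on $\mathcal B_R$.

A measurable family of polynomials $F_{s,y}(x,u)$, indexed by $(s,y)\in I\times\R^n$, is \emph{moderate} if its degree is bounded in $u$ and is $O(\log k)$ in $x$, and $\norm{F_{s,y}}\le(k\,w(y))^{C\log k}$. Let $K_r$ denote the centred Gaussian density with covariance $r^2\,\mathrm{Id}$, in any dimension. The \emph{mixture} of a moderate family is
\[
\M[F](t,x,u)=\int_I\int_{\R^n}K_{r_0}(t-s)K_{r_0}(x-y)F_{s,y}(x,u)\,dy\,ds .
\]
Since $\delta/r_0\ge k^\eta$, the mass of $K_{r_0}(t-\cdot)$ outside $I$ and its values at the ends of $I$ are negligible for $t\in[0,T]$. In particular $\M[F]\approx F$ if $F$ does not depend on $(s,y)$.

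We shall use the fact that a finite dimensional convex set, closed or not, contains the mean of every integrable random variable with values in it. Thus $Q_k$ is stable under integration against finite positive measures.

\begin{lemma}\label{l.kernel}
To every moderate family $F$ one can associate a polynomial $\widetilde\M[F]$, of degree at most $(2n+3)k$ in $(t,x)$, such that $\widetilde\M[F]\approx\M[F]$, together with the derivatives of order at most $2$ in $(t,x)$. Its degree in $u$ does not exceed that of $F$. If $F_{s,y}\in Q_{2k}$ almost everywhere, then $\widetilde\M[F]\in Q_{j_1}$.
\end{lemma}

\begin{proof}
For real $y$, consider the entire function $z\mapsto\exp(-(z-y)^2/4r_0^2)$. At the points $z=R\cos\theta$ with $\abs{\operatorname{Im}\theta}\le r_0/R$ we have $\abs{\operatorname{Im}z}\le2r_0$, so the function is bounded there by a universal constant. Its $i$-th Chebyshev coefficient on $[-R,R]$ is therefore at most $C\exp(-ik^{\eta-1})$. The first two derivatives of $\mathsf T_i$ are bounded by $i^4$ on $[-1,1]$. So truncation at degree $k$ causes a negligible error in $C^2([-R,R])$, uniformly in $y$.

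Multiplying $n+1$ such polynomials, we obtain $P_{s,y}(t,x)$, of degree at most $(n+1)k$ and continuous in $(s,y)$, such that
\[
P_{s,y}(t,x)^2\approx K_{r_0}(t-s)K_{r_0}(x-y),
\]
with two derivatives and uniformly in $(s,y)$. Define
\[
\widetilde\M[F]=\int_I\int_{[-2R,2R]^n}P_{s,y}(t,x)^2F_{s,y}(x,u)\,dy\,ds .
\]
For these $y$, the polynomials $F_{s,y}$ and their first two derivatives are at most $\exp(C\log^2k)$ on $\mathcal B_R$. For the other $y$ we have $\abs{x-y}\ge\max_i\abs{y_i}/2\ge R$, so their contribution to $\M[F]$ and its derivatives is negligible. This proves the approximation. The other assertions are clear from the formula.
\end{proof}

We can now turn mixtures into certificates.

\begin{prop}\label{p.transfer}
Let $\Phi(s,y)$ be a moderate family of constants and $\varphi=\M[\Phi]$. Let $\lambda=\sum_{j_0\le j\le k}\kappa_jw^j$ with $\kappa_j\ge0$, and let $0\le\kappa\le2$. Suppose that
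\begin{itemize}
\item[(a)] $\A\varphi+f+\lambda\approx\M[F]$ for a moderate family $F$ with values in $Q_{2k}$;
\item[(b)] $\int_IK_{r_0}(T-s)\Phi(s,y)\,ds\le\kappa\,\Pi(y)$ for all $y$.
\end{itemize}
Then, up to a negligible term,
\[
V_{Ck}\ge\varphi(0,x_0)-\mathfrak p(\lambda)-C\kappa .
\]
\end{prop}

\begin{proof}
Let $v_0=\widetilde\M[\Phi]$. Let $F'_y\ge0$ be the difference between the two sides of (b), viewed as a family of constants. By Lemma \ref{l.kernel}, the polynomials
\[
E=\A v_0+f+\lambda-\widetilde\M[F],\qquad
E'=\kappa\,K_{r_0}*\Pi-v_0(T,\cdot)-\widetilde\M[F'](T,\cdot)
\]
are negligible on $\mathcal B_R$. They have degree at most $j_1$ in $(t,x)$ and bounded degree in $u$. By Lemma \ref{l.algebra}(c), there is a negligible $\kappa'\ge0$ such that
\[
-E,\ -E'\ \preceq\ \lambda':=\kappa'\big(w^{j_0}+(4/R^2)^{j_1}w^{j_1}\big).
\]
The choice of $R$ makes $\mathfrak p(\lambda')$ negligible.

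The polynomial $K_{r_0}*\Pi$ has bounded degree and norm. So $K_{r_0}*\Pi\preceq Cw^{j'}$ for a fixed $j'\ge j_0$. With $\lambda_1=\lambda+\lambda'+C\kappa w^{j'}$ we have therefore
\[
\A v_0+f+\lambda_1\succeq0,\qquad-v_0(T,\cdot)+\lambda_1\succeq0 .
\]
All the relations used have degree $O(k)$. Hence \eqref{repair}, applied with $\lambda_1$, is a certificate of order $Ck$. Its value at $(0,x_0)$ is $v_0(0,x_0)-\mathfrak p(\lambda_1)$, and $v_0\approx\varphi$.
\end{proof}

Condition (b) will be checked by means of the inequality
\begin{equation}\label{terminal}
\int_IK_{r_0}(T-s)\psi(s,y)\,ds\le(\varepsilon+\delta^2)\Pi(y).
\end{equation}
To prove it, use Lemma \ref{l.sub}(ii) and the symmetry of the kernel on $\abs{s-T}\le\delta$. The rest of $I$ contributes a negligible multiple of $\Pi(y)$.

\section{Proof of Theorem \ref{t.main}}
Take $\psi$ from Lemma \ref{l.sub} with $\varepsilon=\delta$, and let $\varphi=\M[\psi]$. Integration by parts gives
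\begin{equation}\label{residual}
\A\varphi+f\approx\M[G],
\end{equation}
with $G$ as in \eqref{G}. We know that $G_{s,y}$ is almost nonnegative for $x$ near $y$. We must upgrade this to membership in $Q_{2k}$.

Fix $(s,y)\in I\times\R^n$ outside the exceptional null set, and put $\theta=(x-y)/\delta$. The polynomial $G_{s,y}$ has bounded degree, and its norm is at most $\Pi(y)/\delta$. Taylor's formula at $x=y$ gives
\[
G_{s,y}(x,u)=G^0(u)+\sum_i\theta_iG^i(u)+\sum_{i,l}\theta_i\theta_lG^{il}(x,u),
\]
where $\norm{G^0},\norm{G^i}\le\Pi(y)/\delta$ and $\norm{G^{il}}\le\delta\Pi(y)$. Write $4\theta_i\theta_l=(\theta_i+\theta_l)^2-(\theta_i-\theta_l)^2$ and apply Lemma \ref{l.algebra}(a). For a fixed integer $D$ we obtain
\begin{equation}\label{quadratic}
\sum_{i,l}\theta_i\theta_lG^{il}\succeq-\delta\,\Pi(y)\abs\theta^2w(x)^D .
\end{equation}

Now evaluate Lemma \ref{l.sub}(iii) at the $2n$ points where $\theta$ is a coordinate vector or its opposite. We find that $G^0\pm G^i+\delta\Pi(y)\ge0$ on $U$. These are polynomials in $u$ alone, of degree at most $D_0$ and norm at most $\Pi(y)/\delta$. Since $\omega_k<\delta^2$, after enlarging $\Pi$ we have
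\[
g^0\pm G^i\in Q_k,\qquad\text{where } g^0:=G^0+\delta\Pi(y).
\]
Fix an integer $p\ge1/\eta$. The univariate polynomials $1\pm z+z^{2p}$ are nonnegative, hence sums of squares. So the following polynomial belongs to $Q_{2k}$:
\begin{equation}\label{identity}
\frac1{2n}\sum_{i=1}^n\sum_\pm(g^0\pm G^i)\big(1\pm n\theta_i+(n\theta_i)^{2p}\big)
=g^0+\sum_i\theta_iG^i+\frac{g^0}n\sum_i(n\theta_i)^{2p}.
\end{equation}
Lemma \ref{l.algebra}(a) also gives $g^0\preceq\Pi(y)/\delta$. Combining this with \eqref{quadratic} and \eqref{identity}, we get
\[
G_{s,y}+E_y\in Q_{2k},\qquad
E_y(x)=\Pi(y)\Big(\delta+\delta\abs\theta^2w(x)^D+\delta^{-1}\sum_i\theta_i^{2p}\Big).
\]

Let $\bar E(x)=\int K_{r_0}(x-y)E_y(x)\,dy$. In this integral $y=x-r_0\xi$ and $\theta=(r_0/\delta)\xi$, with $\xi$ a standard Gaussian vector. We have $(r_0/\delta)^{2p}\le k^{-2}\le\delta^2$. So $\bar E$ is a polynomial of bounded degree with $\norm{\bar E}\le C\delta$. Consequently $\bar E\preceq\lambda:=C\delta w^{j'}$, in bounded degree, for a fixed $j'\ge j_0$.

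The family $F_{s,y}=G_{s,y}+E_y+\lambda-\bar E$ is moderate and takes values in $Q_{2k}$. By \eqref{residual} it satisfies condition (a) of Proposition \ref{p.transfer}. By \eqref{terminal}, condition (b) holds with $\Phi=\psi$ and $\kappa=2\delta$. Moreover $\mathfrak p(\lambda)\le C\delta$, and $\varphi(0,x_0)\ge V-C\delta$ by Lemma \ref{l.sub}(i) and (ii). Therefore
\[
V-V_{Ck}\le C\delta\le C\big(k^{-\gamma+2\eta}+\omega_k^{1/2}\big).
\]
The sequences $V_k$ and $\omega_k$ are monotone and $\eta$ is arbitrary, so the estimate of the theorem follows. The optimality criterion follows from $V_k\to V$ and \eqref{defect}. \qed

\section{The Additive Case}
In this section $\nu=0$, so that $\beta=2m+2$ and $2\gamma=\frac{2m+1}{m+1}$.

\subsection{Upper bound}
Shaking the coefficients at the scale $\delta$ costs $\delta$. To reach $\delta^2$, we shake only at the scale $\delta^2$, and we remove the first order error by integration by parts.

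\begin{proof}[Proof of Theorem \ref{t.additive}]
We keep the scales \eqref{scales}. Now $\delta\le Ck^{-\gamma+2\eta}$. For $s\in I$ set
\[
\Lambda=\eta\log k,\qquad r(s)=\delta e^{\Lambda(T+\delta-s)},\qquad\bar r=\delta k^{\eta(T+2)}.
\]
Then $r_0<\delta\le r(s)\le\bar r$. We take $\eta$ so small that $\bar r\le k^{-1/4}$ for large $k$. Let $\psi$ be given by Lemma \ref{l.sub} with $\varepsilon=\delta^2$. With $\tilde r(s)=(r(s)^2-r_0^2)^{1/2}$, put
\[
\Phi(s,\cdot)=K_{\tilde r(s)}*\psi(s,\cdot),\qquad\Psi(s,\cdot)=K_{r(s)}*\psi(s,\cdot),\qquad\varphi=\M[\Phi].
\]
Then $\varphi(t,x)=\int_IK_{r_0}(t-s)\Psi(s,x)\,ds$. Since the data do not depend on time,
\begin{equation}\label{timeaverage}
\A\varphi+f\approx\int_IK_{r_0}(t-s)(\A\Psi+f)(s,x,u)\,ds .
\end{equation}

\medskip\noindent\textbf{(i) The residual.} Write $r=r(s)$. From $\partial_rK_r=r\Tr D^2K_r$ and $r'=-\Lambda r$ we get
\[
\partial_s\Psi=K_r*\big(\partial_s\psi-\Lambda r^2\Tr D^2\psi\big).
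\]
The diffusion term commutes with the convolution. For the drift, write
\[
b(x,u)-b(z,u)=B\,(x-z),\qquad B=\int_0^1D_xb(z+\tau(x-z),u)\,d\tau .
\]
The entries of $B$ are polynomials of degree at most $2m$ in $(x,z)$. Since $(x-z)K_r(x-z)=r^2D_z[K_r(x-z)]$,
\[
\int K_r(x-z)\ip{B(x-z),D\psi}\,dz=-r^2\int K_r(x-z)\Big(\Tr(BD^2\psi)+\sum_{i,l}\partial_{z_l}B_{il}\,\partial_i\psi\Big)dz .
\]
By Lemma \ref{l.sub}(i) we can write $D^2\psi(s,z)=\Pi_0(z)\mathrm{Id}-N$, with a fixed weight $\Pi_0$, where $N=N(s,z)\ge0$ and $\Tr N\le\Pi(z)/\delta^2$. Also $f-K_r*f$ is a polynomial of norm $O(r^2)$. Altogether,
\begin{equation}\label{H}
\begin{split}
(\A\Psi+f)(s,x,u)&=\int K_r(x-z)H_{s,z}(x,u)\,dz,\\
H_{s,z}(x,u)&=G_{s,z}(z,u)+\Lambda r^2\Tr N+r^2\Tr(BN)+H'_{s,z}(x,u),
\end{split}
\end{equation}
where $H'_{s,z}$ has bounded degree and $\norm{H'_{s,z}}\le\Lambda\bar r^2\Pi(z)$.

\medskip\noindent\textbf{(ii) Certification.} By Lemma \ref{l.sub}(iii), the polynomial $u\mapsto G_{s,z}(z,u)$ is at least $-\delta^2\Pi(z)$ on $U$. Its norm is at most $\Pi(z)+C\Tr N$, because $a$ does not depend on the state. As $\omega_k<\delta^2\le r^2$,
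\begin{equation}\label{ucert}
G_{s,z}(z,\cdot)+\delta^2\Pi(z)+Cr^2\Tr N\in Q_k .
\end{equation}
Let $j=\lceil\log k\rceil$, $\rho=j^{2/(2m+1)}$ and $\hat w=w(x)+\abs z^2$. Apply Lemma \ref{l.algebra}(a) to the entries of $B$ in the variables $(x,z)$, and then fix $z$. Using $\abs{N_{il}}\le\Tr N$ and Lemma \ref{l.algebra}(b), we find
\begin{equation}\label{Bcert}
-\Tr(BN)\preceq C(\Tr N)\,\hat w^m\preceq C(\Tr N)\,\rho^m\big(1+(\hat w/\rho)^j\big).
\end{equation}
Now $\rho^m=o(\log k)$, so $\Lambda\ge C+C\rho^m$ for large $k$. Thus the positive term $\Lambda r^2\Tr N$ in \eqref{H} covers the last term of \eqref{ucert} and the constant part of \eqref{Bcert}. For the remaining part we use $r^2\rho^m\Tr N\le k^3\Pi(z)$. We conclude that, for a fixed integer $D$,
\[
H_{s,z}+E_z\in Q_{2k},\qquad E_z(x)=\Pi(z)\big(\Lambda\bar r^2w(x)^D+k^3(\hat w/\rho)^j\big).
\]

\medskip\noindent\textbf{(iii) The price of the error.} Let $\bar E_s(x)=\int K_{r(s)}(x-z)E_z(x)\,dz$. Substitute $z=x-r\xi$, with $\xi$ standard Gaussian. As a polynomial in $x$, the product $\Pi(z)\hat w^j$ has degree at most $2j+C$ and norm at most $(C+Cr\abs\xi)^{2j+C}$. The expectation of this bound is at most $C^j$, since $r^2j\le1$. By Lemma \ref{l.algebra}(a), there is a fixed $j'\ge j_0$ such that, for all $s\in I$,
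\[
\lambda-\bar E_s\in Q_k,\qquad\lambda:=C\Lambda\bar r^2w^{j'}+k^3(C/\rho)^jw^{j+j'}.
\]
Since $2/\beta=1/(m+1)<2/(2m+1)$, the ratio $j^{2/\beta}/\rho$ tends to zero. So, for large $k$,
\[
\mathfrak p(\lambda)\le C\Lambda\bar r^2+k^3\big(Cj^{2/\beta}/\rho\big)^j\le C\Lambda\bar r^2 .
\]
The family
\[
F_{s,y}=\int K_{\tilde r(s)}(y-z)\,(H_{s,z}+E_z)\,dz+\lambda-\bar E_s
\]
is moderate and takes values in $Q_{2k}$. By \eqref{timeaverage}, \eqref{H} and $K_{r_0}*K_{\tilde r}=K_r$, it satisfies condition (a) of Proposition \ref{p.transfer}.

\medskip\noindent\textbf{(iv) Terminal and initial values.} The upper bound on $D^2\psi$ gives $\Phi\le\psi+\bar r^2\Pi$. So, by \eqref{terminal}, condition (b) holds with $\kappa=\bar r^2$.

The function $V$ has polynomial growth and a second order expansion at $(T,x_0)$. Hence there are $p_0\in\R$ and $p_1\in\R^n$ such that, for $\abs s\le\delta$ and all $x$,
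\[
V(T-s,x)\ge V(T,x_0)+p_0s+\ip{p_1,x-x_0}-(s^2+\abs{x-x_0}^2)\Pi(x).
\]
The linear terms integrate to zero against $K_{r_0}(s)K_{r(s)}(x-x_0)$ on $[-\delta,\delta]\times\R^n$. The rest of $I$ contributes a negligible amount to $\varphi(0,x_0)$. With Lemma \ref{l.sub}(ii) we get $\varphi(0,x_0)\ge V-C\bar r^2$. Proposition \ref{p.transfer} now yields
\[
V-V_{Ck}\le C\Lambda\bar r^2\le Ck^{-2\gamma+2\eta(T+4)}\log k .
\]
Since $\eta$ is arbitrarily small, the theorem follows.
\end{proof}

\subsection{Lower bound}
We need a lower bound for the weighted approximation of $\abs x$. Estimates of this kind are classical, see \cite{Lub}. We include a proof.

\begin{lemma}\label{l.abs}
Let $A>0$ and let $\beta\ge2$ be an even integer. There is $c>0$ such that, for large $k$, every polynomial $g$ of degree at most $k$ satisfies
\[
\mathcal E:=\int_\R\big|g(x)-\abs x\big|\,e^{-Ax^\beta}dx\ge c\,k^{-2\gamma}.
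\]
\end{lemma}

\begin{proof}
Put $A'=2^\beta A$. We first show that every polynomial $P$ of degree at most $k$ satisfies
\begin{equation}\label{nikolskii}
\sup_{\abs x\le1}\abs{P(x)}\le Ck^\gamma\int_\R\abs{P(x)}e^{-A'x^\beta}dx .
\end{equation}
Let $R'=(k/10A')^{1/\beta}$. Let $S(x)$ be the Taylor polynomial of degree $k$ of $e^{-y}$, evaluated at $y=A'x^\beta$. On $[-R',R']$ the remainder is at most $(e/10)^{k+1}\le\frac12e^{-k/10}$. So $S$ is within a factor $2$ of $e^{-A'x^\beta}$ there.

The trigonometric polynomial $(PS)(R'\cos\theta)\sin\theta$ has degree $O(k)$. Bounding each Fourier coefficient by the $L^1$ norm, we see that its supremum is at most $C(k/R')\int_{-R'}^{R'}\abs{PS}$. Restricting to $\abs{R'\cos\theta}\le1$ gives \eqref{nikolskii}.

For $0<\tau\le1$ let $P(x)=g(x+\tau)+g(x-\tau)-2g(x)$. The corresponding difference of $\abs x$ is $\Theta(x)=2(\tau-\abs x)_+$, whose integral is $2\tau^2$. Since $e^{-A'x^\beta}\le Ce^{-A(x\pm\tau)^\beta}$, we have $\int\abs{P-\Theta}e^{-A'x^\beta}dx\le C\mathcal E$. By \eqref{nikolskii}, for some $C_1\ge1$,
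\[
2\tau^2\le\int_{-\tau}^\tau\abs P\,dx+C\mathcal E\le C_1\tau k^\gamma(\tau^2+\mathcal E)+C\mathcal E .
\]
The choice $\tau=k^{-\gamma}/C_1$ gives $\tau^2\le C\mathcal E$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.lower}(i)]
The state $X$ does not depend on the control, so $V=-\E\int_0^T\abs{X_t}dt$. Let $v$ be a certificate of order $k\ge2$ and $g=\A v$. Then $g(t,x)$ has degree at most $k$, and $g(t,x)\ge\abs x$ for $t\in[0,T]$. By \eqref{defect},
\begin{equation}\label{gap}
V-v(0,x_0)\ge\int_0^T\E\big[g(t,X_t)-\abs{X_t}\big]dt .
\end{equation}
In view of Lemma \ref{l.abs}, it is enough to show that the transition density satisfies $p_t(x_0,y)\ge ce^{-Ay^\beta}$ for $t\in[T/2,T]$.

Let $\phi(x)=x^\beta/\beta$. By Girsanov's theorem,
\[
p_\tau(z,y)=K_{\sqrt\tau}(y-z)\,e^{\phi(z)-\phi(y)}\,\E\exp\Big(\frac12\int_0^\tau(\phi''-\phi'^2)(Y_s)\,ds\Big),
\]
where $Y$ is the Brownian bridge from $z$ to $y$ in time $\tau$. Take $\abs z\le1$ and $\tau=\frac T4(1+\abs y)^{2-\beta}$. The quantities $(y-z)^2/\tau$, $\phi(y)$ and $\E\int_0^\tau\phi'(Y_s)^2ds$ are all at most $C(1+\abs y)^\beta$. As $\phi,\phi''\ge0$, Jensen's inequality gives $p_\tau(z,y)\ge ce^{-Ay^\beta}$.

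Finally, $\mP(\abs{X_s}\le1)$ is bounded away from zero for $s\in[T/4,T]$. The Chapman--Kolmogorov equation at the time $t-\tau$ gives the required bound.
\end{proof}

\section{The Lipschitz Case}
The counterexample rests on Stieltjes' observation \cite{Sti} that the lognormal law is not determined by its moments.

\begin{proof}[Proof of Theorem \ref{t.lower}(ii)]
Here $X_t=\exp(W(t)-3t/2)$ has moments of all orders, so \eqref{defect} is still valid. For $t>0$ let $S_t=\sin(2\pi W(t)/t)$. For every integer $j\ge0$, the quantity $\E[X_t^jS_t]$ is a multiple of $\E\sin(2\pi(W(t)+jt)/t)$, which is zero. Thus $S_t$ is orthogonal to all polynomials in $X_t$.

Let $v$ be a certificate of any order and $g=\A v$, so that $g(t,x)\ge\abs{x-\kappa}$. Arguing as in \eqref{gap} and using $\abs{S_t}\le1$, we obtain
\[
V-v(0,1)\ge\int_0^T\E\big[g(t,X_t)-\abs{X_t-\kappa}\big]dt\ge\int_0^T\big|\E\big[\abs{X_t-\kappa}\,S_t\big]\big|\,dt .
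\]
The right side does not depend on $v$.

On $(0,\infty)$, the second derivative of $\kappa\mapsto\E[\abs{X_T-\kappa}S_T]$ is twice the density of $X_T$ at $\kappa$, multiplied by $\sin(2\pi(\log\kappa+3T/2)/T)$. So this function is nonzero at some $\kappa>0$. For such a $\kappa$ the last integral is positive, by continuity in $t$.
\end{proof}

If the drift in this example is replaced by $-x-cx^3$, with any $c>0$, then Theorem \ref{t.main} applies with $m=\nu=1$. It gives $V-V_k=O(k^{-1/2+\eta})$ for every $\eta>0$.

\end{document}
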